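# Sharp Worst-Case Rates for the RE+ Variance Estimate in Normal Mixtures on an Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The RE+ algorithm of Martin and Tokdar estimates a non-mixing parameter by maximizing a likelihood built from Newton's recursion. We determine its accuracy in their test problem, the unknown variance of a normal location mixture. The locations and the variance lie in known compact intervals, the initial guess is uniform, and the weights are $(i+1)^{-\gamma}$, $1/2<\gamma\le1$, with partial sums $W_n$. Over mixing densities within a fixed ratio of a positive continuous density, the worst-case error has exact order $(\log\log W_n/\log W_n)^4$ in probability. For $\gamma<1$, no estimator has a better rate. For the Dirichlet process weights $\gamma=1$, which Martin and Tokdar use, the order is only $(\log\log\log n/\log\log n)^4$. The cause is that RE+ can prefer a wrong variance at which the recursion converges faster. For $\gamma<1$, we also show that RE+ adapts to a family of minimax rates for mixing distributions with exponentially thin edges.

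## 1 Introduction

When a normal location mixture is fitted, the component variance and the mixing distribution compete to explain the same spread in the data. The fitted density can therefore be excellent while the variance is poor. We ask how accurate the variance is when it is obtained from Newton's recursion [15].

Let $\Theta=[-1,1]$, let $\Xi\subset(0,\infty)$ be a nondegenerate compact interval, and let $\phi_\xi$ be the $N(0,\xi)$ density. A *model density* is a function

$$m_{F,\xi}(x)=\int_\Theta\phi_\xi(x-\theta)\,dF(\theta),\qquad \xi\in\Xi,$$

where $F$ is a distribution on $\Theta$. We identify distributions with their densities when these exist. Under $\mathsf P_{F,\xi^*}$, the data $X_1,X_2,\dots$ are iid from $m=m_{F,\xi^*}$.

**RE+ Algorithm.** Fix $\gamma\in(1/2,1]$ and put $w_i=(i+1)^{-\gamma}$. For each $\xi\in\Xi$, start from $f_{0,\xi}=f_0\equiv1/2$ and compute

$$f_{i,\xi}=(1+z_i)f_{i-1,\xi},\qquad z_i(\theta)=w_i\Big\{\frac{\phi_\xi(X_i-\theta)}{m_{i-1,\xi}(X_i)}-1\Big\},\tag{1.1}$$

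where $m_{i,\xi}=f_{i,\xi}*\phi_\xi$. Return a measurable minimizer $\hat\xi_n$ over $\Xi$ of

$$L_n(\xi)=\frac1n\sum_{i=1}^n\log\frac{m(X_i)}{m_{i-1,\xi}(X_i)}.$$

The unknown $m$ contributes only an additive constant.

Martin and Tokdar [10] introduced this algorithm. Their Theorem 4.1 gives conditions under which, for fixed $\xi$,

$$L_n(\xi)\to K^*(\xi):=\inf_G K(m,m_{G,\xi}),$$

where $K$ is the Kullback-Leibler (KL) divergence. Their Example 4.6 applies RE+ to the present model with $\gamma=1$ and reports accurate variance estimates. Later work bounded the rate of the density estimate [11] and proved consistency of $\hat\xi_n$ for finite $\Xi$ [12]; see the survey [9]. Lin and Tokdar [8] prove consistency for a regression version under further assumptions. We know of no published rate for $\hat\xi_n$ in this model.

More is known about other estimators. Logarithmic rates for an unknown noise level go back to Matias [14] and Butucea and Matias [3]. Kotekal [7] showed that the minimax rate under bounded means is $\log\log n/\log n$. Kim and Sen [5] obtain that rate for the largest Gaussian component of a mixture. Much faster rates are possible for finite mixtures [18] and in the presence of an isolated atom [19]. Kneip, Simar and Van Keilegom [6] exploit a support boundary to estimate the variance in frontier models.

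To preview our results, put

$$W_n=\sum_{i\le n}w_i,\qquad \ell(t)=\frac{\log t}{\log\log t},\qquad \mathbb G_\eta(f)=\{\text{densities } g:\ |g-f|\le\eta f\}.$$

**Theorem 1.1.** *Let $f$ be a continuous, strictly positive density on $\Theta$, and let $0<\eta<1$. There are constants $c,C>0$ such that, with suprema over $g\in\mathbb G_\eta(f)$ and $\xi\in\Xi$,*

$$\lim_n\ \sup\mathsf P_{g,\xi}\{|\hat\xi_n-\xi|>C\ell(W_n)^{-4}\}=0,$$

$$\liminf_n\ \sup\mathsf P_{g,\xi}\{|\hat\xi_n-\xi|\ge c\,\ell(W_n)^{-4}\}\ge\tfrac12 .$$

*If $\gamma<1$, the second statement holds for every estimator in place of $\hat\xi_n$.*

For $\gamma<1$ we have $\ell(W_n)\asymp\ell(n)$, so the rate is the fourth power of Kotekal's. For $\gamma=1$ we have $W_n\sim\log n$, and RE+ is only as accurate as an optimal estimator given $\log n$ observations. The lower bound in this case is our main result. It cannot come from a testing argument, because the same algorithm with other weights does far better on the same data.

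Section 2 determines how flat $K^*$ is at its minimum. Section 3 gives the upper bound and the lower bound for arbitrary estimators, and Section 4 gives the lower bound for $\gamma=1$. Theorem 1.1 is the combination of Theorems 3.3, 3.4(a) and 4.1. Section 5 returns to the examples of [10], and Section 6 discusses limitations.

## 2 Kullback-Leibler projections with the wrong variance

The constants $c,C>0$ may change from line to line, and so may an *envelope* $B(x)=Ce^{C|x|}$. The ratio of two model densities with kernel variances $\xi,\xi'$ is at most $B(x)e^{C|\xi-\xi'|x^2}$. We write $Z$ for a standard normal variable, and

$$d_H^2(m_1,m_2)=\int(\sqrt{m_1}-\sqrt{m_2})^2\le K(m_1,m_2).$$

Let $\|\cdot\|$ be the supremum norm on $\Theta$, and let $\mathcal E_j(u)$ be the distance in this norm from $u$ to the polynomials of degree at most $j$. Let $T_d$ and $\mathrm{He}_d$ be the Chebyshev and monic Hermite polynomials. We use the following classical facts [16], in which $\deg P\le d$.

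- **P1.** $|P(z)|\le(1+2|z|)^d\|P\|$ for complex $z$, and $|P(x)|\le T_d(|x|)\|P\|$ for real $|x|\ge1$.
- **P2.** $\|P^{(q)}\|\le T_d^{(q)}(1)\|P\|$. In particular, $\|P'\|\le d^2\|P\|$.
- **P3.** $\|P\|\le\frac12(d+1)^2\int_\Theta|P|$.
- **P4.** $\mathcal E_j(u)\le\|u^{(j+1)}\|/\{2^j(j+1)!\}$. If $u$ is analytic and bounded by a constant on a fixed complex neighborhood of $\Theta$, then $\mathcal E_j(u)\le Ce^{-cj}$.

Our first two lemmas connect moments with distances between mixtures. They are versions of standard moment comparisons [4, 18]. Section 4 will need the exact exponential factor in

$$a_d=a_d(\xi)=2^d\xi^{d/2}\sqrt{d!}.$$

**Lemma 2.1.** *Let $d\ge1$, $\deg P\le d$ and $\xi\in\Xi$. The real polynomial $\omega_P(x)=\mathsf E P(x+\mathrm i\sqrt\xi Z)$ satisfies $\phi_\xi*\omega_P=P$. For every model density $m'$ and every $p\ge1$,*

$$\|\omega_P\|_{L^p(m')}\le(C_pd)^{d/2}\|P\|.\tag{2.1}$$

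*If $m'$ has kernel variance $\xi$, then*

$$\|\omega_P\|_{L^2(m')}\le e^{C\sqrt d}a_d\|P\|.\tag{2.2}$$

*Finally, suppose that $m_j=H_j*\phi_\xi$, $j=1,2$, are model densities, where the $H_j$ are distributions on $\mathbb R$. Then*

$$\Big|\int P\,d(H_1-H_2)\Big|\le2\max_j\|\omega_P\|_{L^2(m_j)}\,d_H(m_1,m_2).\tag{2.3}$$

*Proof.* For an independent copy $Z'$ of $Z$, we have $\mathsf E(Z'+\mathrm iZ)^q=0$ when $q\ge1$. This gives the identity. Inequality (2.1) follows from P1 and normal moment bounds. Inequality (2.3) is Cauchy-Schwarz applied to $\int\omega_P(m_1-m_2)$.

For (2.2), Taylor's formula gives

$$\omega_P(\theta+\sqrt\xi Z)=\sum_qP^{(q)}(\theta)\,\xi^{q/2}\,\mathrm{He}_q(Z)/q!,$$

whose second moment is $\sum_q\xi^qP^{(q)}(\theta)^2/q!$. Put $l=d-q$. The roots of $T_d^{(q)}$ lie in $\Theta$, so $T_d^{(q)}(1)\le2^{d+l}d!/l!$. By P2 and $d!/q!\le d^l$, the second moment is at most

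$$a_d^2\|P\|^2\sum_{l\ge0}\frac{(4d/\xi)^l}{l!^2}\le a_d^2\|P\|^2e^{4\sqrt{d/\xi}}.\qquad\square$$

**Lemma 2.2.** *Suppose that the model densities $m_1=m_{F,\xi}$ and $m_2=m_{G,\xi+t}$ share their first $d$ moments, and that $|t|\le1/d$. For any envelope $B$ and all large $d$,*

$$\int B\,(m_1-m_2)^2/m_1\le(C/d)^{d/4}.$$

*Proof.* The characteristic functions differ by $e^{-\xi z^2/2}\Delta(z)$, where $\Delta(z)=\hat F(z)-\hat G(z)e^{-tz^2/2}$. This entire function vanishes to order at least $d$ at zero and is bounded by $2e^{2d}$ on $|z|=d$. Hence $|\Delta(z)|\le2e^{2d}(|z|/d)^d$ for $|z|\le d$.

For real $|z|>d$, both characteristic functions are at most $e^{-cz^2}$ in modulus. Fourier inversion gives $\sup|m_1-m_2|\le(C/d)^{d/2}$. It remains to note that $\int B(m_1+m_2)^{3/2}/m_1\le C$ when $|t|$ is small. $\square$

A density $f$ on $\Theta$ is *doubling* if $\int_{2I\cap\Theta}f\le C\int_If$ for all intervals $I\subset\Theta$, where $2I$ is the concentric interval of twice the length. Examples include positive continuous densities and finite mixtures of beta densities rescaled to $\Theta$. For doubling $f$, Mastroianni and Totik [13, Section 7] prove that

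$$\int|P'|f\le C_fd^2\int|P|f,\qquad\deg P\le d.\tag{2.4}$$

Combined with the usual Hahn-Banach construction of moment-matching priors, this lets us hide a change of variance of order $d^{-4}$.

**Lemma 2.3.** *Let $f$ be doubling and $0<\eta<1$. There is $c>0$ such that, whenever $|t|\le cd^{-4}$, some $g\in\mathbb G_\eta(f)$ satisfies*

$$\int P(g-f)=\Lambda_t(P):=\sum_{q\ge1}\frac{(-t/2)^q}{q!}\int P^{(2q)}f,\qquad\deg P\le d.\tag{2.5}$$

*Consequently $m_{g,\xi+t}$ and $m_{f,\xi}$ share their first $d$ moments.*

*Proof.* By (2.4), for small $c$,

$$|\Lambda_t(P)|\le(e^{C_f^2d^4|t|/2}-1)\int|P|f\le\eta\int|P|f.$$

The Hahn-Banach theorem gives $u$ with $|u|\le\eta$ and $\Lambda_t(P)=\int Puf$. Since $\Lambda_t(1)=0$, the function $g=(1+u)f$ is a density.

On polynomials, convolution with $\phi_\xi$ is the operator $e^{\xi D^2/2}$, where $D$ denotes differentiation. Equation (2.5) says that $\int Pg=\int(e^{-tD^2/2}P)f$, which proves the last claim. $\square$

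In the opposite direction, a change of variance shows at the edge of the support. Put $y=1-\theta$. For $\beta\ge0$, $A\ge1$ and an even integer $r\ge2$, let $\mathbb F_\beta=\mathbb F_\beta(A,r)$ consist of the distributions on $\Theta$ satisfying

$$\int\min\{1,(h/y)^r\}\,dF\le A\exp(h^{-\beta})\,F\{y\le h\},\qquad0<h\le1.\tag{2.6}$$

If $f$ is doubling, then $F\{y\le2^jh\}\le C^jF\{y\le h\}$. Summing over dyadic shells shows that $\mathbb G_\eta(f)\subset\mathbb F_0(A,r)$ for some $A$ and $r$. For $\beta>0$, a sufficient condition for (2.6) is $F\{y\le h\}\ge A^{-1}\exp(-h^{-\beta})$. Define

$$\kappa=\kappa(\beta)=\frac{2\beta+4}{2\beta+1}\in(1,4].$$

**Theorem 2.4.** *Let $t=|\xi-\xi^*|>0$.*

*(a) Uniformly over $F\in\mathbb F_\beta$ and $\xi,\xi^*\in\Xi$,*

$$K^*(\xi)\ge\exp\{-Ct^{-1/\kappa}\log(2+1/t)\}.$$

*With $\kappa=1$, this holds uniformly over all distributions $F$ on $\Theta$.*

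*(b) If $F$ has a doubling density, then $\log\{1/K^*(\xi)\}\asymp t^{-1/4}\log(1/t)$ as $t\to0$.*

*Proof.* Put $h=\min\{1,t^{1/(\beta+2)}\}$ and $Q=h^{-\beta}$, so that $h^2/t\le Q$ and $\sqrt t\le Ch$. Let $M$ be the left side of (2.6) and let $\mu=F\{y\le h\}$. Then

$$\mu\le M\le Ae^Q\mu,\qquad M\ge(h/2)^r.$$

Set $l=\lceil h^{-1/2}\rceil$ and $k=Nl$, where $N=\lceil C_1Q\rceil$ and $C_1\ge2$ will be chosen large. Thus $N\le k\sqrt h\le2N$.

We use the Jackson kernels

$$J_k(y)=\Big\{\frac{1-T_k(1-y)}{k^2y}\Big\}^r\ge0.$$

At $y=1-\cos2u$, the expression in braces is $\{\sin ku/(k\sin u)\}^2$. Hence $J_k\le J_l\le1$ on $[0,2]$. Also $J_k(-z)$ increases from $1$ for $z\ge0$, because all roots of $J_k$ are positive.

Let $\alpha(z)=\operatorname{arccosh}(1+z)$. The ratio $\alpha(z)/\sqrt z$ decreases from $\sqrt2$ and exceeds $1$ on $(0,3]$. Since $T_k(1+z)=\cosh k\alpha(z)$,

$$J_k(-z)\ge cN^{-2r}e^{rk\alpha(z)},\qquad h\le z\le3h.\tag{2.7}$$

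For $j\in\{l,k\}$, $y\in[0,2]$ and real $z$, P1 and the definition of $J_j$ give

$$J_j(y-z)^{1/r}\le e^{j\alpha(|z|)}\min\{1,2h/|y-z|\}.$$

Considering $y\le2|z|+h$ and $y>2|z|+h$ separately, we obtain

$$\Psi_j(z):=\int J_j(y-z)\,dF\le4^r(1+|z|/h)^re^{rj\alpha(|z|)}M.\tag{2.8}$$

Now fix any distribution $G$ on $\Theta$.

*Case $\xi>\xi^*$.* We have $m_{G,\xi}=H*\phi_{\xi^*}$ with $H=G*\phi_t$. The function $\tilde\Psi(z)=\int J_k(y-z)\,dH$ is the convolution of a nonnegative function with $\phi_t$. The identity $\phi_t(4h-u)^2=e^{16h^2/t}\phi_t(-u)\phi_t(8h-u)$ and Cauchy-Schwarz yield

$$\tilde\Psi(4h)^2\le e^{16Q}\,\tilde\Psi(0)\,\tilde\Psi(8h).$$

Suppose that $|\tilde\Psi-\Psi_k|\le\mu/2$ at all three points. Then $\tilde\Psi(4h)\ge\mu J_k(-3h)/2$. Moreover $\alpha(8h)\le\frac53\alpha(3h)$, so $2\alpha(3h)-\alpha(8h)\ge\sqrt h/3$. Inequalities (2.7) and (2.8) now give $N^{-4r}e^{rN/3}\le Ce^{18Q}$, which is false for large $C_1$. So $|\tilde\Psi-\Psi_k|>\mu/2$ at one of the three points.

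*Case $\xi<\xi^*$.* Now $m=H*\phi_\xi$ with $H=F*\phi_t$. By (2.8), $\int J_l\,dH=\mathsf E\Psi_l(\sqrt tZ)\le CM$. By (2.7),

$$\int J_k\,dH\ge\mu\,\mathsf P(\sqrt tZ\ge2h)\,J_k(-h)\ge c\mu N^{-2r}e^{rN-CQ}.$$

For large $C_1$ it follows that $\int(J_k-J_l)\,dH\ge\mu$, whereas $\int(J_k-J_l)\,dG\le0$.

In both cases we have a polynomial in $\theta$, of degree at most $rk$ and norm at most $C^k$, for which the left side of (2.3) is at least $\mu/2$. Therefore

$$\mu\le(Ck)^{rk/2}d_H(m,m_{G,\xi}).$$

Since $\mu\ge ch^re^{-Q}$ and $k\le Ch^{-\beta-1/2}\le Ct^{-1/\kappa}$, the first claim of (a) follows.

For arbitrary $F$, use $P(\theta)=\theta^{2j}$ with $j=\lceil2e/t\rceil$. In either case $\int P\,dH\ge t^jj!\ge2$, while $P\le1$ on $\Theta$. Lemma 2.1 gives the bound with $\kappa=1$.

For (b), combine (a) with Lemmas 2.2 and 2.3, taking $d=\lfloor(c/t)^{1/4}\rfloor$. $\square$

## 3 Convergence of the RE+ estimate

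Write $K_i(\xi)=K(m,m_{i,\xi})$, $\mathscr A_i=\sigma(X_1,\dots,X_i)$ and $\Gamma_i=\phi_\xi*(m/m_{i,\xi})$. Then $\mathsf E(z_i\mid\mathscr A_{i-1})=w_i(\Gamma_{i-1}-1)$.

On $\Theta$ we have $z_i\ge-3/4$ and $|z_i|\le w_iB(X_i)$. The same bounds hold for $m_{i,\xi}(x)/m_{i-1,\xi}(x)-1$, which is an average of $z_i$. We also use

$$|\log(1+z)-z|\le2|z|^2\qquad(\operatorname{Re}z\ge-3/4).\tag{3.1}$$

For any density $g$ on $\Theta$, the inequality $u-1\ge\log u$ gives

$$\int g\,(\Gamma_i-1)\ge K_i(\xi)-K(m,m_{g,\xi}).\tag{3.2}$$

The constants in the next two lemmas do not depend on $(F,\xi^*)$.

The first lemma supplies the uniformity in $\xi$ called for in [10, Remark 4.3]. Fix an envelope $B$. Call a sequence of complex-valued $C^1$ functions $\psi_i$, possibly depending on the data, *slow* if

$$|\psi_i|+|\psi_i'|\le B,\qquad|\psi_{i+1}-\psi_i|\le w_iB(X_i)\,B.$$

**Lemma 3.1.** *Let $\tau=\frac12\min\{\frac14,\gamma-\frac12\}$. There is a random variable $Y$ with $\mathsf EY\le C$ such that, for all $n$ and all slow sequences,*

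$$\Big|\sum_{i\le n}\Big\{\psi_i(X_i)-\int\psi_im\Big\}\Big|\le Yn^{1-\tau}.$$

*Proof.* Divide the indices into blocks $I_j=\{j^2,\dots,(j+1)^2-1\}$. Replacing $\psi_i$ by $\psi_{j^2}$ throughout $I_j$ changes the sum by at most

$$\sum_{i\in I_j}\{B(X_i)+C\}\sum_{l\in I_j}w_lB(X_l),$$

whose mean is at most $Cj^{2-2\gamma}$. After the replacement, integration by parts bounds the block sum by

$$\int B(x)\Big|\sum_{i\in I_j}\{1(X_i\le x)-\mathsf P(X_1\le x)\}\Big|\,dx,$$

whose mean is at most $C\sqrt j$. An incomplete last block contributes at most

$$\Big[\sum_{j\le\sqrt n}\Big(\sum_{i\in I_j}\{B(X_i)+C\}\Big)^2\Big]^{1/2},$$

whose mean is at most $Cn^{3/4}$.

Sum the first two bounds over $j\le\sqrt n$ and add the third. The total $V_n$ does not depend on $(\psi_i)$, is nondecreasing in $n$, and satisfies $\mathsf EV_n\le Cn^{1-2\tau}$. Take $Y=\sum_{q\ge0}2^{-q(1-\tau)}V_{2^{q+1}}$. $\square$

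For a suitable $B$, the bounds preceding (3.1) show that the sequences

$$\log m,\qquad \log m_{i-1,\xi},\qquad \phi_\xi(\cdot-\theta)/m_{i-1,\xi}$$

are slow for every $\xi\in\Xi$ and every complex $|\theta|\le2$. In particular,

$$\sup_{\xi\in\Xi}\Big|L_n(\xi)-\frac1n\sum_{i\le n}K_{i-1}(\xi)\Big|\le2Yn^{-\tau}.\tag{3.3}$$

The next lemma combines the two telescoping arguments of [10, 17].

**Lemma 3.2.** *(a) For each $\xi\in\Xi$ and $N\ge1$,*

$$\mathsf E\sup_{j\ge i\ge N}\{K_j(\xi)-K_i(\xi)\}\le CN^{1/2-\gamma}.$$

*(b) For large $n$, $\ n^{-1}\sum_{i\le n}\mathsf EK_{i-1}(\xi^*)\le CW_n^{-1}\log W_n$.*

*Proof.* Suppress $\xi$. By (3.1),

$$K_i-K_{i-1}\le-\int\Gamma_{i-1}z_if_{i-1}+w_i^2B(X_i).$$

Since $\int\Gamma_{i-1}f_{i-1}=1$, the integral is at most $w_iB(X_i)$ in modulus. Its conditional mean is $w_i(\int\Gamma_{i-1}^2f_{i-1}-1)\ge0$. Doob's inequality gives (a).

For (b), take $\xi=\xi^*$. Let $g$ be the density of $(1-\epsilon)\theta+\epsilon U$, where $\theta\sim F$, $U$ is independent and uniform on $\Theta$, and $\epsilon=1/W_n$. Then $K(g,f_0)\le\log W_n$, and $K(m,m_{g,\xi^*})\le C\epsilon^2$ by convexity. Take expectations in

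$$\sum_{i\le n}\int g\log(1+z_i)=\int g\log(f_n/f_0)\le K(g,f_0).$$

By (3.1) and (3.2), this gives $\sum_{i\le n}w_i\mathsf EK_{i-1}\le C\log W_n$.

If $\gamma<1$, the claim follows from $w_i\ge w_n$ and $nw_n\asymp W_n$. If $\gamma=1$, the indices in $[n^{1/4},n^{1/2}]$ carry weight of order $W_n$, so one of them has $\mathsf EK_i\le CW_n^{-1}\log W_n$. Part (a) extends this bound to all later indices. The earlier indices contribute $O(n^{-1/2})$, since $K_i\le C$. $\square$

**Theorem 3.3.** *There is $C$ such that*

$$\sup_{F\in\mathbb F_\beta,\ \xi^*\in\Xi}\mathsf P_{F,\xi^*}\{|\hat\xi_n-\xi^*|>C\ell(W_n)^{-\kappa}\}\to0.$$

*With $\kappa=1$, this holds over all distributions $F$ on $\Theta$.*

*Proof.* We have $K_i(\xi)\ge K^*(\xi)$ for all $i$ and $\xi$, and $L_n(\hat\xi_n)\le L_n(\xi^*)$. So (3.3) and Lemma 3.2(b) give $\mathsf EK^*(\hat\xi_n)\le CW_n^{-\tau}$. Thus $K^*(\hat\xi_n)\le W_n^{-\tau/2}$ with probability tending to one uniformly. Invert the bound in Theorem 2.4(a). $\square$

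For $\gamma<1$, the next theorem shows that these rates cannot be improved. Note that RE+ attains them without knowing $\beta$.

**Theorem 3.4.** *Let $\mathbb H$ be either*

*(a) $\mathbb G_\eta(f)$, with $f$ doubling, $0<\eta<1$ and $\kappa=4$; or*

*(b) $\mathbb F_\beta(A,r)$, with $\beta>0$, $A$ sufficiently large and $\kappa=\kappa(\beta)$.*

*There is $c>0$ such that every sequence of estimators $\tilde\xi_n$ satisfies*

$$\liminf_n\sup_{F\in\mathbb H,\ \xi\in\Xi}\mathsf P_{F,\xi}\{|\tilde\xi_n-\xi|\ge c\,\ell(n)^{-\kappa}\}\ge\tfrac12.$$

*Proof.* Let $d=\lceil5\ell(n)\rceil$. It suffices to find two model densities, with mixing distributions in $\mathbb H$, that share $d$ moments and whose kernel variances differ by $t\asymp d^{-\kappa}$. Their KL divergence is then $o(1/n)$ by Lemma 2.2, and Le Cam's two-point argument applies. In case (a), Lemma 2.3 provides the pair.

In case (b), define $a$ by $(2a)^{-\beta}=24d\sqrt a$, and put

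$$Q=d\sqrt a\asymp d^{2\beta/(2\beta+1)},\qquad\epsilon=e^{-12Q},\qquad t=\frac{a^2}{12Q}\asymp d^{-\kappa}.$$

Let $U_a$ and $U_0$ be the uniform distributions on $I=[-1+a,1-a]$ and on $\Theta$, and set $F=(1-\epsilon)U_a+\epsilon U_0$. For large $d$, the mass $F\{y\le h\}$ is at least $h/8$ when $2a\le h\le1$. When $h<2a$, it is at least $\epsilon h/2\ge(h/2)\exp(-h^{-\beta}/2)$. Hence every distribution $G\ge F/4$ on $\Theta$ belongs to $\mathbb F_\beta$, provided $A$ is large in terms of $\beta$.

Let $H=F*\phi_t$ and $\deg P\le d$. By P1 and P3, rescaled to $I$, at distance $u$ from $I$ we have

$$|P|\le(d+1)^2e^{2d\sqrt u}\int|P|\,dU_a.$$

With $V=\sqrt t|Z|/a$, this gives

$$\int_{\Theta^c}|P|\,dH\le(d+1)^2\,\mathsf E\big[e^{2Q\sqrt V}1(V>1)+\epsilon e^{2Q\sqrt{1+V}}\big]\int|P|\,dU_a.$$

Now $2\sqrt V\le3V^2-1$ for $V>1$, $\ 2\sqrt{1+V}\le3+3V^2$, and $3QV^2=Z^2/4$. So the expectation is at most $3e^{-Q}$.

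By Hahn-Banach, there is $v$ with $|v|\le3(d+1)^2e^{-Q}=o(1)$ such that $G=H|_\Theta+vU_a$ has the same moments of orders $0,\dots,d$ as $H$. For large $d$ we have $H|_\Theta\ge F/3$, so $G\ge F/4$. The required pair is $m_{F,\xi+t}$ and $m_{G,\xi}$, for any interior point $\xi$ of $\Xi$. $\square$

## 4 A lower bound for the Dirichlet process weights

**Theorem 4.1.** *Let $w_i=1/(i+1)$. Let $f$ be a continuous, strictly positive density on $\Theta$, let $0<\eta<1$, and let $\bar\xi$ be interior to $\Xi$. There are $\zeta>0$ and $g_n\in\mathbb G_\eta(f)$ such that, with $s_n=\zeta\,\ell(W_n)^{-4}$ and $\xi_n=\bar\xi+2s_n$,*

$$\mathsf P_{g_n,\xi_n}\{|\hat\xi_n-\xi_n|>s_n\}\to1.$$

We choose a truth that is very nearly a mixture with the wrong variance $\bar\xi$ and an analytic mixing density. We then show that the recursion converges faster at $\bar\xi$ than anywhere near the true variance.

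By the Weierstrass theorem, after replacing $\eta$ by $\eta/3$ we may assume that $f=1/b$, where $b$ is a polynomial that is positive on $\Theta$. Write

$$W=W_n,\qquad k=\ell(W),\qquad d=\lceil41k\rceil,\qquad s=\zeta k^{-4}.$$

The small constant $\zeta$ will depend only on $b$ and $\eta$. We repeatedly use

$$W\sim\log n,\qquad k\log k\sim\log W,\qquad\sqrt{\log W}=o(k).$$

For $\xi\in[\bar\xi,\bar\xi+3s]$, let $g_\xi$ be given by Lemma 2.3 with $t=\xi-\bar\xi$, taking $g_{\bar\xi}=f$. Put $m^\xi=m_{g_\xi,\xi}$ and $\bar m=m^{\bar\xi}$. The truth is $m=m^{\xi_n}$, so $g_n=g_{\xi_n}$. By Lemma 2.2, for any envelope, all large $n$, and all $\xi,\xi'$ in this interval,

$$\int B\,(m^\xi-m^{\xi'})^2/m^{\xi'}\le W^{-10},\qquad K(m,m^\xi)\le W^{-10}.\tag{4.1}$$

Fix $\varepsilon>0$. By Lemma 3.1, a union bound and Lemma 3.2(a), for large $n$ there is an event of probability at least $1-\varepsilon$ on which

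- $Y\le C$;
- $|X_i|\le C\sqrt{\log(i+1)}$ for all $i$;
- $K_j(\bar\xi)\le K_i(\bar\xi)+W^{-2}$ whenever $j\ge i\ge n^{1/4}$.

The next three lemmas are deterministic statements on this event, valid for large $n$. Constants may depend on $\varepsilon$, except those written $c_b$ or $C_b$, which depend only on $b$. All bounds are uniform in $\xi\in[\bar\xi,\bar\xi+3s]$, which we often suppress. Define

$$\rho_i=m/m_{i,\xi}-1,\qquad\lambda_i=\sum_{l\le i}w_l\rho_{l-1}.$$

**Lemma 4.2.** *We have $\log(f_i/f)=\phi_\xi*\lambda_i+R_i$, where*

$$\|R_i\|\le C,\qquad\mathcal E_j(R_i)\le Ce^{-cj},\qquad\sup_{i'\ge i}\|R_{i'}-R_i\|\le C(i+1)^{-1/8}.$$

*Moreover, for $0\le i<n$,*

$$\sum_{l=i+1}^nw_lK_{l-1}(\xi)\le K(g_\xi,f_i)+C(i+1)^{-1/8}+W^{-9}.\tag{4.2}$$

*In particular, $\sum_{l\le n}w_lK_{l-1}(\xi)\le C$.*

*Proof.* Since $\phi_\xi*\rho_l=\Gamma_l-1$, recursion (1.1) gives

$$R_i=\log(f_0/f)+\sum_{l\le i}\{\log(1+z_l)-z_l\}+\sum_{l\le i}\{z_l-w_l(\Gamma_{l-1}-1)\}.$$

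For complex $|\theta|\le2$ we have $|z_l|\le w_lB(X_l)\le Cl^{-3/4}$. This is at most $1/2$ beyond a fixed index. The finitely many earlier $X_l$ are bounded, so for them $\operatorname{Re}\phi_\xi(X_l-\theta)\ge0$ on a fixed complex neighborhood of $\Theta$. Shrink this neighborhood so that $\log b$ is analytic and bounded there too.

On this neighborhood $\operatorname{Re}z_l\ge-1/2$ for every $l$, so every $R_i$ is analytic. By (3.1), the terms of the first sum are $O(l^{-3/2})$. By Lemma 3.1 with $\tau=1/8$ and summation by parts, any segment $i<l\le i'$ of the second sum is $O((i+1)^{-1/8})$. Together with P4, this proves the bounds on $R_i$.

Finally, $K(g_\xi,f_i)\ge\int g_\xi\log(f_n/f_i)$. Insert the representation and apply (3.2) and (4.1) to get (4.2). $\square$

The next proof adapts the dual error estimate for Bregman iterations of Burger, Resmerita and He [2].

**Lemma 4.3.** *There is $c>0$ such that $L_n(\bar\xi)\le e^{-ck}/W$.*

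*Proof.* Take $\xi=\bar\xi$. Let $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $L^p(\bar m)$ and $L^2(\bar m)$. Decompose

$$\rho_i=\frac{\bar m-m_i}{\bar m}+e_i,\qquad e_i=\frac{m-\bar m}{m_i}+\frac{(\bar m-m_i)^2}{\bar m\,m_i}.$$

We first show that the $e_i$ have little total effect. Let $D_i=d_H(\bar m,m_i)$ and $\Delta_q=\int\theta^q(f-f_i)$. Lemma 2.1 gives

$$|\Delta_q|\le\min\{2,(Cq)^{q/2}D_i\}\le2(Cq)^{3q/8}D_i^{3/4}.$$

The Hermite generating function gives

$$\frac{\bar m-m_i}{\phi_\xi}=\sum_{q\ge1}\frac{\Delta_q\,\omega_{\theta^q}}{\xi^qq!}.$$

By (2.1), the $L^8$ norm of this series is at most $D_i^{3/4}\sum_q(Cq)^{7q/8}/q!\le CD_i^{3/4}$. Since $\phi_\xi^2/(\bar m m_i)\le B$, Hölder's inequality and (4.1) yield $\|e_i\|_2\le W^{-5}+CD_i^{3/2}$. Also $D_i^2\le2K_i+2W^{-10}$. The last claim of Lemma 4.2 and Hölder's inequality therefore give

$$\sum_{i\le n}w_i\|e_{i-1}\|_2\le CW^{1/4}.\tag{4.3}$$

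Choose $P$ of degree at most $k/3$ with $\|P-R_n\|\le Ce^{-ck}$, and put $u_i=\lambda_i+\omega_P$. By (2.1), $\|u_0\|_2\le W^{1/6+o(1)}$. By Lemma 4.2, for $i\le n$,

$$\|\log(f_i/f)-\phi_\xi*u_i\|\le\delta_i:=Ce^{-ck}+C(i+1)^{-1/8}.$$

Using Pinsker's inequality in the last step,

$$\begin{aligned}\langle u_i,\rho_i-e_i\rangle&=\int(\phi_\xi*u_i)(f-f_i)\\&\le-K(f,f_i)-K(f_i,f)+\delta_i\int|f-f_i|\\&\le-K(f,f_i)+\delta_i^2/2.\end{aligned}$$

Expand $\|u_i\|_2^2=\|u_{i-1}+w_i\rho_{i-1}\|_2^2$ and sum over $i$. Since $\|\rho_i\|_2\le C$ and $e^{-ck}=W^{-o(1)}$, inequality (4.3) gives, for every $j\le n$,

$$\|u_j\|_2^2+2\sum_{i\le j}w_iK(f,f_{i-1})\le CWe^{-ck}+CW^{1/4}\max_{i\le n}\|u_i\|_2.$$

Maximizing over $j$ shows that $\max_i\|u_i\|_2^2\le CWe^{-ck}$. Hence $\sum_{i\le n}w_iK(f,f_{i-1})\le CWe^{-ck}$.

Each of the ranges $[n^{1/8},n^{1/4}]$ and $[n^{1/4},n^{1/2}]$ carries weight of order $W$. So some $i$ in the first range has $K(f,f_i)\le Ce^{-ck}$. Applying (4.2) from that $i$, some $l$ in the second range has $K_l\le Ce^{-ck}/W$. By the third property of our event, a bound of the same form holds at all later indices. The earlier indices contribute $O(n^{-1/2})$ to the average. Apply (3.3) and decrease $c$. $\square$

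Near the true variance the recursion is never this accurate. If it were, $f_i$ would essentially belong to a polynomial exponential family while matching more moments than that family has parameters. The last part of the proof is in the spirit of Barron and Sheu [1].

**Lemma 4.4.** *Let $\zeta$ be small enough. For each fixed $c>0$ and all large $n$,*

$$K_i(\xi)>e^{-ck}/W\qquad\text{for all } i\le n\text{ and all }\xi\in[\bar\xi+s,\bar\xi+3s].$$

*Proof.* Suppose that $K_i(\xi)\le e^{-ck}/W$ for some such $i$ and $\xi$. Let $j$ be the least integer with $a_j\ge\sqrt We^{ck/4}$. Then $j\sim k$ and, for each fixed $q\ge0$,

$$a_{j+q}=\sqrt W\,e^{ck/4+o(k)}.\tag{4.4}$$

*Step 1: $\log(f_i/f)$ is nearly a polynomial of degree $j$.* For $\theta\in\Theta$,

$$\rho_l(x)^2\phi_\xi(x-\theta)\le B(x)e^{Csx^2}\big\{\sqrt{m(x)}-\sqrt{m_l(x)}\big\}^2.$$

For a large constant $C_1$, the region $|x|>C_1\sqrt{\log W}$ contributes at most $W^{-2}$ to the integral in $x$. On the remaining region $B(x)e^{Csx^2}\le e^{o(k)}$. The integral is therefore at most $e^{o(k)}K_l+W^{-2}$.

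By Cauchy-Schwarz and Lemma 4.2, the norm of $\lambda_i$ in $L^2(\phi_\xi(\cdot-\theta))$ is at most $e^{o(k)}\sqrt W$. Differentiating the kernel and using $\mathsf E\,\mathrm{He}_q(Z)^2=q!$, we obtain

$$\|(\phi_\xi*\lambda_i)^{(j+1)}\|\le\xi^{-(j+1)/2}\sqrt{(j+1)!}\;e^{o(k)}\sqrt W.$$

By P4 and (4.4),

$$\mathcal E_j(\phi_\xi*\lambda_i)\le e^{o(k)}\sqrt W/a_{j+1}=e^{-ck/4+o(k)}.$$

With Lemma 4.2, this gives a polynomial $S$ of degree at most $j$ such that $\|\log(f_i/f)-S\|=o(j^{-2})$. Hence $\int|e^Sf-f_i|=o(j^{-2})$.

*Step 2: more than $j$ moments are matched.* Let $\deg P\le j+2+\deg b$. By (2.2), (2.3), (4.1) and (4.4),

$$\Big|\int P(f_i-g_\xi)\Big|\le e^{o(k)}a_j\,d_H(m_i,m^\xi)\,\|P\|\le e^{-ck/4+o(k)}\|P\|.$$

Put $t=\xi-\bar\xi$. Combining this with Step 1 and (2.5), uniformly in such $P$,

$$\Big|\int P(e^S-1)f-\Lambda_t(P)\Big|\le o(j^{-2})\|P\|.\tag{4.5}$$

*Step 3: the contradiction.* Let $\nu=tj^4$, so that $\zeta/2\le\nu\le4\zeta\le1$. Integration by parts and P2 give

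$$\Big|\int P^{(2q)}f\Big|\le C_b\|P^{(2q-1)}\|\le C_b(2j)^{4q-2}\|P\|.$$

Therefore

$$|\Lambda_t(P)|\le C_b\nu j^{-2}\|P\|,\qquad\Big|\Lambda_t(P)+\frac t2\int P''f\Big|\le C_b\nu^2j^{-2}\|P\|.\tag{4.6}$$

First take $P=S$. By P2, $|S|\ge\|S\|/2$ on an interval of length $1/(2j^2)$. Also $z(e^z-1)\ge\frac12|z|\min\{1,|z|\}$ for real $z$. Thus (4.5) and (4.6) give

$$c_bj^{-2}\|S\|\min\{1,\|S\|\}\le\int S(e^S-1)f\le C_b\nu j^{-2}\|S\|.$$

For small $\zeta$ this forces $\|S\|\le C_b\nu\le1$, and then $\int S^2\le C_b\nu^2j^{-2}$.

Next take $P=b\,\mathrm{Le}_l$, where $\mathrm{Le}_l$ is the Legendre polynomial of even degree $l\in\{j+1,j+2\}$. It is orthogonal to $S$ on $\Theta$ and satisfies $\|\mathrm{Le}_l\|=1$ and $\mathrm{Le}_l'(\pm1)=\pm l(l+1)/2$. Since $bf=1$,

$$\Big|\int P(e^S-1)f\Big|=\Big|\int\mathrm{Le}_l\,(e^S-1-S)\Big|\le\int S^2\le C_b\nu^2j^{-2}.$$

On the other hand, for large $j$,

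$$\int P''f=[P'f-Pf']_{-1}^1+\int Pf''=l(l+1)+O(1)\ge j^2.$$

Substituting these in (4.5) and (4.6) gives $\nu/2\le C_b\nu^2+o(1)$. This is impossible for small $\zeta$ and large $n$. $\square$

*Proof of Theorem 4.1.* Take $c$ from Lemma 4.3 and apply Lemma 4.4 with $c/2$. On our event, (3.3) shows that every $\xi$ with $|\xi-\xi_n|\le s$ satisfies

$$L_n(\xi)\ge e^{-ck/2}/W-Cn^{-1/8}>e^{-ck}/W\ge L_n(\bar\xi).$$

Hence $|\hat\xi_n-\xi_n|>s$ with probability at least $1-\varepsilon$ for large $n$. Neither $\zeta$ nor $g_n$ depends on $\varepsilon$, which was arbitrary. $\square$

The truth in Theorem 4.1 changes with $n$. Along subsequences, almost the same bound holds at a generic fixed truth.

**Corollary 4.5.** *Let $\gamma=1$ and $\epsilon_n\downarrow0$. Consider the pairs $(f,\xi)$ with $f$ a positive continuous density on $\Theta$ and $\xi$ interior to $\Xi$, using the uniform topology for $f$. On a dense $G_\delta$ set of these pairs,*

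$$\limsup_n\mathsf P_{f,\xi}\{|\hat\xi_n-\xi|>\epsilon_n\ell(W_n)^{-4}\}=1.$$

*Proof.* The pairs form an open subset of a complete metric space. By Fatou's lemma, the displayed probability is lower semicontinuous in $(f,\xi)$. Hence the set $O_N$ on which it exceeds $1-1/N$ for some $n\ge N$ is open.

In Theorem 4.1 with $\eta<1/2$, we may replace $g_n$ by a continuous density in $\mathbb G_{2\eta}(f)$ within $n^{-2}$ of it in $L^1$. This changes probabilities by $O(1/n)$. Since $\eta$ is arbitrary, $O_N$ is dense. Apply Baire's theorem. $\square$

## 5 Applications

### 5.1 The beta-normal example

Example 4.6 of [10] uses the mixing density $\frac13\mathrm{Beta}(3,30)+\frac23\mathrm{Beta}(4,4)$, which is doubling. After rescaling to $\Theta$, Theorem 2.4(b) shows that $K^*$ vanishes only at the true variance. This agrees with the identifiability suggested by their simulation. However, $K^*$ vanishes there faster than every power of $|\xi-\xi^*|$.

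By Theorem 3.4(a), no estimator improves on $(\log\log n/\log n)^4$ uniformly over any neighborhood $\mathbb G_\eta$ of this density. RE+ attains that rate with any $\gamma\in(1/2,1)$. With the weights used in [10], Theorem 3.3 gives only $(\log\log\log n/\log\log n)^4$. By Corollary 4.5, any faster rate fails at fixed densities arbitrarily close to theirs in the uniform norm.

### 5.2 The empirical null

Theorem 5.3 of [10] shows that the variance is identifiable in the two-groups model $F=\pi\delta_{\theta_0}+(1-\pi)g$. Even when the proportion and location of the null cases are known, the optimal rate is still $\ell(n)^{-4}$.

**Proposition 5.1.** *Fix $\pi,\eta\in(0,1)$ and $\theta_0\in(-1,1)$. Let $f$ be doubling and bounded away from zero near $\theta_0$. Then the conclusions of Theorems 3.3 and 3.4 hold with $\kappa=4$ over the class $\{\pi\delta_{\theta_0}+(1-\pi)g:\ g\in\mathbb G_\eta(f)\}$.*

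*Proof.* The atom adds $O(h^r)$ to the left side of (2.6), and the contribution of $g$ is already at least $(1-\pi)(h/2)^r$. So the class lies in some $\mathbb F_0$, and Theorem 3.3 applies.

For the lower bound, apply Bernstein's interior derivative inequality and P3 on a small interval $I$ centered at $\theta_0$. For $\deg P\le d$,

$$|P''(\theta_0)|\le Cd^2\sup_I|P|\le Cd^4\int|P|f.$$

With (2.4), this gives $|P^{(2q)}(\theta_0)|\le(Cd^4)^q\int|P|f$. Form $\Lambda_t$ with $\pi\delta_{\theta_0}+(1-\pi)f$ in place of $f$. For $|t|\le cd^{-4}$, it satisfies $|\Lambda_t(P)|\le\eta(1-\pi)\int|P|f$. The proof of Lemma 2.3 now matches $d$ moments by changing only the continuous part. The two-point argument of Theorem 3.4 completes the proof. $\square$

## 6 Discussion

The limit $K^*$ of the recursive likelihood does not depend on the weights, but the accuracy of the estimate does. In this model $K^*$ is so flat that the recursion's own error, of order $1/W_n$ up to smaller factors, can decide where $L_n$ is minimized. Any $\gamma\in(1/2,1)$ makes that error small enough for an optimal rate. The choice $\gamma=1$ costs an additional logarithm inside the rate and saves no computation.

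Our results are asymptotic and do not conflict with the good behavior reported in [10] at $n=250$. The lower bound for $\gamma=1$ is a worst-case and generic statement; we have not determined the exact error at the beta mixture itself. The exponents $\kappa>1$ require the support to reach an endpoint of $\Theta$. We have also treated only a single pass through the data, so whether averaging over permutations removes the extra logarithm remains open.
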